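\documentclass[a4paper,10pt]{scrartcl}
\usepackage{amsthm,amsmath,amssymb,booktabs,a4wide}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\artanh}{artanh}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\begin{center}
\LARGE Counting molecules in crowded specimens:\\ The exact asymptotic border error of antibunching microscopy
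\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Photon coincidences allow a scanning microscope to count the fluorescent molecules in an image segment. The confidence intervals of Proksch et al.\ (2022) for this count presuppose an empty margin around the segment. We determine the best possible accuracy when there is no such margin. We consider a periodic field of view with a known Gaussian or band-limited point spread function, in the limit where the maximal brightness $p$ tends to zero and the molecule density is bounded by $\rho\asymp 1/p$. Under growth conditions on the numbers of pulses, detectors and pixels, the minimax error for a fixed piecewise smooth segment $R$ is
\[
(1+o(1))\,\frac{\pi}{4}\,\frac{\rho\Per(R)}{\Omega},
\]
where the perimeter is measured in optical units and $\Omega$ is explicit. For example, with a band-limited point spread function, $t$ pulses per pixel, $m$ detectors and unknown individual brightnesses in $[\theta^2p,p]$, one has $\Omega=\theta\min\{\log(\rho\sqrt t)/\log(1/p),\,m/(1-\theta)\}$. If the first term is the smaller one, ideal photon counters do no better. If the second is, the lower bound is attained by specimens whose data have exactly the same distribution. Both thresholds come from Lorentz's theorem on incomplete polynomials. A single estimated molecular map attains the bound up to a factor $1+\eps$ and carries simultaneous confidence intervals for all regions.
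\end{abstract}

\textit{AMS classification numbers:} 62C20, 62G15, 41A10, 92C55.

\section{Introduction}

\subsection{Antibunching microscopy}

A fluorescence image shows the product of two quantities, the density of the markers and their brightness. Many biological questions concern the first factor alone. Photon antibunching separates the two. A laser pulse draws at most one photon from each marker, so the rate at which several detectors fire together reveals how many markers share the light. \citet{ta} built this principle into a scanning microscope, and \citet{proksch} turned it into a statistical method. The latter divide the image into segments and estimate the number of markers in each from coincidence signals of orders one and two. For a fixed specimen they obtain confidence intervals with length of order $t^{-1/2}$, where $t$ is the number of pulses per pixel.

These intervals presuppose that the brightness is constant within a segment and that the light of different segments can be kept apart. In their Section~7.2, Proksch et al.\ note that the second requirement is hard to meet in densely labelled samples, and they leave open how much the resulting border bias must add to a confidence interval. They also leave open which coincidence orders should be used. We show that these two questions have a common answer.

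\subsection{Towards counting in crowded specimens}

For an isolated cluster of equally bright markers, counting is the binomial $(n,p)$ problem. Its small-$p$ asymptotics were studied by \citet{hall} and \citet{schneider}, and \citet{li} computed Cram\'er--Rao bounds for photon counting. Recently, \citet{zhang} studied clusters of two to five emitters whose brightnesses are unknown but have a bounded ratio. We use the same kind of constraint. Borders do not occur in these models.

A second line of work concerns resolution. The coincidence signal of order $k$ is an image taken with the $k$-th power of the point spread function (PSF), and is therefore sharper than the ordinary image \citep{schwartz}. It is also much weaker, as the signal-to-noise estimates of \citet{tenne} show. For the related method of fluctuation imaging, \citet{vlasenko} and \citet{kurdzialek} examined this trade-off through the Fisher information of a few point sources. \citet{kulaitis} gave a minimax theory of two-point resolution from intensity data. To our knowledge, no minimax rate is available for counting in an extended crowded specimen from coincidence data.

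\subsection{Our approach}

Let $p$ be the largest possible brightness, and write the brightness of a marker as $pu$ with $u\in[\theta^2,1]$. We proceed in three steps.

\begin{description}
\item[S1: Visible orders.] At a high spatial frequency, low coincidence orders are too blurred to be seen and high orders are too faint. What remains is a window of orders, of which $m$ detectors can separate only $m$.
\item[S2: Removing the brightness.] Order $k$ weights a marker by $u^k$. To count, one has to approximate the constant $1$ on $[\theta^2,1]$ by the powers in the window. The threshold for this is that the ratio of the window's endpoints equals $\theta$. This determines a critical frequency $\Omega$.
\item[S3: From frequencies to borders.] The counting error is then governed by the best $L^1$ approximation of the segment by functions of bandwidth $\Omega$.
\end{description}

The threshold in S2 is the theorem of \citet{lorentz} on incomplete polynomials, together with its converse due to \citet{saff} and \citet{golitschek}. Step S3 uses the classical best approximation of a jump by band-limited functions, see \citet{vaaler}. The duality between polynomial estimators and moment matching lower bounds is familiar from support size estimation \citep{wu}. Sharp constants that arise from a dominating bias are familiar from optimal recovery and deconvolution \citep{donoho,butucea}.

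\subsection{Our contribution}

Let $N_R$ be the number of markers in a fixed segment $R$ and let $\rho$ bound their density. Put $\ell=\log(1/p)$ and $K=\log(\rho\sqrt t)/\ell$. We let $p\to0$ with $\rho p\asymp1$, so that a pulse yields a bounded mean number of photons. Under the growth conditions of Assumption~\ref{ass}, Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:main}
\inf_{\widetilde N}\ \sup_{\text{specimens}}\E\,|\widetilde N-N_R|=(1+o(1))\,\frac{\pi}{4}\,\frac{\rho\Per(R)}{\Omega},
\end{equation}
where $\Per(R)$ is the perimeter in optical units and $\Omega$ is given in Table~\ref{tab}. The same quantity is the optimal half-length of a uniformly valid confidence interval.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Brightness & Gaussian PSF & Band-limited PSF\\
\midrule
known, $\theta=1$ & $\sqrt{2\ell\,\max_{k\in\mathbb N}k(K-k)}$ & $K$\\[2mm]
unknown, $\theta<1$ & $\displaystyle\sqrt{2\theta\ell}\,\min\Big\{\frac{K}{1+\theta},\frac{m}{1-\theta}\Big\}$ & $\displaystyle\theta\,\min\Big\{K,\frac{m}{1-\theta}\Big\}$\\
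\bottomrule
\end{tabular}
\caption{The counting bandwidth $\Omega$.}\label{tab}
\end{table}

The lower bound applies to all estimators. It is proved for whole molecules and the exact distribution of the detector clicks. The upper left entry of the table covers $t\asymp p^{-c}$ for every $c>0$. The other three entries require $t$ to grow faster than every power of $1/p$, and the second row also requires $m\to\infty$. For a fixed number of detectors and unknown individual brightness, we show that the error stays of order $\rho$.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:band} treats S1 and S2, and Section~\ref{sec:count} contains the estimator and the main theorem. Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the appendix.

\section{Modelling, notation and prerequisites}\label{sec:model}

We identify the unit square with the torus $\T=\R^2/\mathbb Z^2$. Frequencies $\xi$ range over $\Xi=2\pi\mathbb Z^2$, and $\widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}\dd x$. Estimators carry a tilde. The scan points are $x_\bi=\bi/n$ with $\bi\in\{1,\dots,n\}^2$, and the pixels are the half-open squares of side $1/n$ centred at them. Positive constants $c,C$ may change from line to line and do not depend on $p$.

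The PSF $h:\T\to[0,1]$ is fixed and known. It is of one of two types, each of which comes with a norm $\|\cdot\|$ on $\R^2$.
\begin{description}
\item[(G)] $h$ is a positive multiple of the periodization of $\exp(-|x|^2/(2\sigma^2))$. We put $\|\xi\|=\sigma|\xi|$.
\item[(B)] There is a convex polygon $\mathcal P=-\mathcal P$ with nonempty interior and vertices in $\Xi$ such that $\widehat h>0$ on $\Xi\cap\mathcal P$ and $\widehat h=0$ elsewhere. We let $\|\cdot\|$ be the norm with unit ball $\mathcal P$.
\end{description}
Type (B) includes the periodized Airy pattern, with $\mathcal P$ the convex hull of the lattice points in its passband, provided that these span the plane.

Fix $\theta\in(0,1]$ and put $U=[\theta^2,1]$. We write $\|\cdot\|_U$ for the supremum norm on $U$. A \emph{configuration} is a finite family of markers $(y_j,u_j)\in\T\times U$ with at most $\rho/n^2$ of the positions $y_j$ in each pixel. A \emph{specimen} is a configuration together with background intensities $\beta(x_\bi)\in[0,\bar\beta]$, where $\bar\beta\ge0$ is fixed. The bounds $p\le1/2$, $\theta$, $\rho$ and $\bar\beta$ are known, and $\mathcal S$ is the class of all specimens.

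After a pulse at $x$, the markers independently yield one photon each with probabilities
\[
q_j(x)=p\,u_j\,h(x-y_j).
\]
The background adds an independent Poisson number of photons with mean $\beta(x)$. Each photon goes to one of $m$ detectors, independently and uniformly, and we record the number $Y$ of detectors that are hit. There are $t$ pulses at every scan point, all independent. This is the model of \citet[Section~2]{proksch}, except that we allow a background and do not round positions to the grid.

A given set of $d$ detectors stays silent with probability $e^{-\Lambda_d(x)}$, where
\begin{equation}\label{eq:Lambda}
\Lambda_d(x)=\frac dm\,\beta(x)-\sum_j\log\Big(1-\frac dm\,q_j(x)\Big),\qquad d=1,\dots,m.
\end{equation}
By inclusion and exclusion, these $m$ numbers determine the law of $Y$. For weights $\ba\in\R^m$ define
\[
\gamma_\ba(k)=\sum_{d=1}^m a_d\Big(\frac dm\Big)^k,\qquad
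A_k(\xi)=\frac{p^k}{k}\,\widehat{h^k}(\xi),\qquad
F_{\xi,\ba}(u)=\sum_{k\ge1}A_k(\xi)\gamma_\ba(k)u^k.
\]
Note that $|\gamma_\ba(k)|\le\|\ba\|_1$ and $A_k(\xi)=A_k(-\xi)\ge0$. Expanding the logarithm in \eqref{eq:Lambda} gives the absolutely convergent series
\begin{equation}\label{eq:response}
\sum_{d=1}^m a_d\Lambda_d(x)=\gamma_\ba(1)\beta(x)+\sum_j\sum_{\xi\in\Xi}F_{\xi,\ba}(u_j)\,e^{i\xi\cdot(x-y_j)}.
\end{equation}
Thus $F_{\xi,\ba}(u)$ is the response at frequency $\xi$ to a marker of brightness $pu$, and $A_k(\xi)$ is the strength of coincidence order $k$. Its size is described by $\ell=\log(1/p)$ and the exponent
\[
\phi_\xi(k)=k+\frac{\|\xi\|^2}{2\ell k}\quad\text{in case (G)},\qquad
\phi_\xi(k)=\begin{cases}k,&k\ge\|\xi\|,\\ \infty,&k<\|\xi\|,\end{cases}\quad\text{in case (B)}.
\]

\begin{lem}[Strength of the coincidence orders]\label{lem:signal}
For all $k\ge1$ and $\xi\in\Xi$ we have $C^{-k}e^{-\ell\phi_\xi(k)}\le A_k(\xi)\le C^ke^{-\ell\phi_\xi(k)}$. If $p\to0$ and $r\ge1$ satisfies $\log r=o(\ell)$, then uniformly in $\xi$ and $\lambda>0$,
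\begin{align}
A_k(\xi)&\ge e^{-(1+o(1))\ell\lambda}\qquad\text{whenever }\phi_\xi(k)\le\lambda,\label{eq:strong}\\
\sum_{k:\,\phi_\xi(k)\ge\lambda}r^kA_k(\xi)&\le e^{-(1-o(1))\ell\lambda}.\label{eq:weak}
\end{align}
\end{lem}

\section{The counting bandwidth}\label{sec:band}

Order $k$ contributes at most $\rho A_k(\xi)$ at frequency $\xi$, and the noise has size $t^{-1/2}$. We therefore expect this order to be visible if $\phi_\xi(k)<K$, where
\[
K=\frac{\log(\rho\sqrt t)}{\ell}.
\]
Let $\Omega$ be as in Table~\ref{tab}. For $\theta<1$, put $\chi=1+\theta$ in case (G) and $\chi=1$ in case (B), and define
\[
\kappa=\min\Big\{\frac K\chi,\frac m{1-\theta}\Big\},\qquad L=\chi\kappa .
\]
Then $\Omega=\kappa\sqrt{2\theta\ell}$ in case (G) and $\Omega=\theta\kappa$ in case (B). In both cases, $\Omega$ is the value of $\|\xi\|$ at which $\{k:\phi_\xi(k)\le L\}$ is the window $[\theta\kappa,\kappa]$. The two terms in $\kappa$ express that this window is visible and that its length is at most $m$. For $\theta=1$ we put $L=K$. We call the experiment \emph{pulse-limited} if $L=K$ and \emph{detector-limited} if $L<K$.

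\begin{ass}\label{ass}
The quantities $\rho,t,m,n$ depend on $p$, and the following holds as $p\to0$.
\begin{itemize}
\item[(i)] $\rho p$ is bounded away from $0$ and $\infty$.
\item[(ii)] $\Omega\to\infty$, $n/\Omega\to\infty$ and $\log n=o(\ell)$.
\item[(iii)] If $\theta<1$, then $\kappa/\log\Omega\to\infty$. If $\theta=1$, then $\bar\beta=0$ and $\liminf K>1$.
\end{itemize}
\end{ass}

Condition (ii) says that a pixel is small compared with the attainable resolution but can hold many markers. An admissible example for all four entries of the table is $\rho=1/p$, $t=\lceil e^{\ell^2}\rceil$, $m\asymp\ell$ and $n=\lceil\ell^2\rceil$. The assumption implies, for small $p$,
\begin{equation}\label{eq:scales}
1\le L\le K,\qquad \Omega\asymp L\sqrt\ell\ \text{ in (G)},\qquad\Omega\asymp L\ \text{ in (B)},\qquad \log L+\log\Omega=o(\ell).
\end{equation}

The next theorem shows that the behaviour of the microscope changes abruptly at $\Omega$. Below this frequency, the response can be made almost independent of the brightness. Above it, the signal of the dimmest markers can be cancelled by a vanishing proportion of other markers.

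\begin{thm}\label{thm:band}
Let Assumption~\ref{ass} hold and fix $\eps\in(0,1)$ and $C_0>2$. There is $\delta\in(0,1/2]$ such that the following holds for small $p$, uniformly in $\xi$.
\begin{enumerate}
\item[(i)] If $\|\xi\|\le(1-\eps)\Omega$, there are weights $\ba=\ba(\xi)$ with
\[
\|F_{\xi,\ba}-1\|_U=o(\Omega^{-3}),\qquad\|\ba\|_1\le e^{(1-\delta)\ell L},\qquad\bar\beta\,\gamma_\ba(1)=0.
\]
\item[(ii)] If $(1+\eps)\Omega\le\|\xi\|\le C_0\Omega$, there is a signed measure $\tau_\xi=\tau_{-\xi}$ on $U$ that differs from the unit mass at $\theta^2$ by $o(\Omega^{-3})$ in total variation and satisfies
\begin{align}
\int u^k\dd\tau_\xi&=0\quad\text{for all $k\ge1$ with }\phi_\xi(k)<(1+\delta)K&&\text{in the pulse-limited case},\label{eq:P}\\
\int F_{\xi,\ba}\dd\tau_\xi&=0\quad\text{for all }\ba\in\R^m&&\text{in the detector-limited case}.\label{eq:D}
\end{align}
\end{enumerate}
\end{thm}

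\section{Minimax molecule counting}\label{sec:count}

For a Borel set $A\subset\T$, let $N_A$ be the number of markers in $A$. A \emph{segment} is the region bounded by a simple closed curve in $(0,1)^2$ that consists of finitely many regular $C^\infty$ arcs. With $\nu$ the outer unit normal, put
\[
\Per(R)=\int_{\partial R}\|\nu\|\dd s,\qquad \Delta_R=\frac\pi4\,\frac{\rho\Per(R)}{\Omega}.
\]
In case (G), $\Per(R)$ is $\sigma$ times the length of $\partial R$.

We first describe the estimator. The statistic $\binom{m-Y}{d}/\binom md$ is the proportion of silent sets among all sets of $d$ detectors, so it is unbiased for $e^{-\Lambda_d(x)}$. Let $V_d(x)$ be its average over the $t$ pulses at $x$. Since $\Lambda_d\le\bar\Lambda:=\bar\beta+2\rho p$, we put $\widetilde\Lambda_d=-\log\max\{V_d,e^{-\bar\Lambda}\}$. With the weights of Theorem~\ref{thm:band}(i), we estimate $M(\xi)=\sum_je^{-i\xi\cdot y_j}$ by
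\[
\widetilde M(\xi)=\frac1{n^2}\sum_\bi e^{-i\xi\cdot x_\bi}\sum_{d=1}^ma_d(\xi)\widetilde\Lambda_d(x_\bi).
\]
The estimated molecular map and the estimated counts are
\begin{equation}\label{eq:est}
\widetilde f(x)=\operatorname{Re}\sum_\xi\psi(\xi/\Omega)\,\widetilde M(\xi)\,e^{i\xi\cdot x},\qquad\widetilde N_A=\int_A\widetilde f(x)\dd x.
\end{equation}
The filter $\psi$ has compact support in $\{\|\xi\|<1\}$. It is a smoothed version of $\frac\pi2\|\xi\|\cot(\frac\pi2\|\xi\|)$ and is specified in Lemma~\ref{lem:geo}.

\begin{thm}[Exact border error]\label{thm:main}
Let Assumption~\ref{ass} hold and fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] There are a filter $\psi$ and deterministic numbers $B_A$ such that
\[
\inf_{\mathcal S}\P\big(|\widetilde N_A-N_A|\le B_A\text{ for all Borel sets }A\big)\to1,
\]
and such that, for every fixed segment $R$ and small $p$, both $B_R$ and $\sup_{\mathcal S}\E|\widetilde N_R-N_R|$ are at most $(1+\eps)\Delta_R$.
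\item[(b)] For every fixed segment $R$ and small $p$, there are two specimens without background whose counts $N_R$ differ by at least $2(1-\eps)\Delta_R$, and whose data have laws at total variation distance $o(1)$. In the pulse-limited case this remains true if the exact number of photons is recorded after every pulse. In the detector-limited case the two laws are equal, for any number of pulses.
\item[(c)] Consequently \eqref{eq:main} holds, with the supremum taken over $\mathcal S$. Moreover, let $\alpha<1/2$ and let a confidence interval for $N_R$ have coverage at least $1-\alpha-o(1)$ uniformly over $\mathcal S$. Then, for some specimen, its length is at least $2(1-\eps)\Delta_R$ with probability at least $1-2\alpha-o(1)$.
\end{enumerate}
\end{thm}

\begin{rem}
\begin{itemize}
\item[(i)] The bandwidth $\Omega$ depends on $t$ only through $\log t$. Intervals that shrink like a power of $t$ therefore cannot be valid uniformly over crowded specimens in this regime, even if the brightness is constant and known. This does not contradict Theorem~4.2 of \citet{proksch}, which concerns a fixed specimen with separated segments.
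\item[(ii)] For known brightness in case (G), the best order maximizes $k(K-k)$. The term $k=1$ gives $\Omega\sim\sqrt{\log t}$, the usual cut-off in Gaussian deconvolution. Order $k+1$ overtakes order $k$ at $K=2k+1$, that is, at $t\asymp p^{-4k}$. For large $K$ one has $\Omega\sim\log t/\sqrt{8\ell}$. A single detector suffices throughout.
\item[(iii)] For unknown brightness, the relevant orders at the critical frequency fill the window $[\theta\kappa,\kappa]$. The error is inversely proportional to $m$ up to $m=(1-\theta)K/\chi$, and further detectors give no first-order gain. An unknown bounded background has no first-order cost.
\item[(iv)] With enough detectors, not knowing the brightness multiplies the error by $(1+\theta)/(2\sqrt\theta)$ in case (G) and by $1/\theta$ in case (B). For a fourfold range of brightness these factors are about $1.06$ and exactly $2$. Replacing an Airy pattern by a Gaussian can thus hide most of this cost.
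\item[(v)] The intervals in (a) hold for all sets at once. They remain valid for any segmentation computed from the same data, without a multiplicity correction.
\end{itemize}
\end{rem}

For $\theta<1$, Assumption~\ref{ass} forces $m\to\infty$. This is necessary for an error of order $o(\rho)$.

\begin{prop}\label{prop:fixed}
Fix $\theta<1$, $m\ge1$ and a segment $R$. Let $p\to0$ with $\rho p\asymp1$ and $\log n=o(\ell)$. There is $c>0$ such that, for small $p$ and every $t$, we have $\inf_{\widetilde N}\sup_{\mathcal S}\E|\widetilde N-N_R|\ge c\rho$.
\end{prop}

\section{Discussion and outlook}\label{sec:disc}

\subsection{Summary}

In the regime of Assumption~\ref{ass}, the unavoidable error in counting the markers of a segment equals the content of a fully labelled strip of width $\pi\|\nu\|/(4\Omega)$ along its border. The bandwidth $\Omega$ is set by the number of pulses or by the number of detectors, whichever is scarcer. The range of the brightness enters through the threshold for approximation by incomplete polynomials.

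\subsection{Future work}

Our results are first-order asymptotics on a logarithmic scale. The high orders required for $\theta<1$ are beyond present experiments, and we make no claim about the finite sample performance of \eqref{eq:est}. The lower bound for $\theta<1$ uses markers of different brightness in the same pixel, so it does not cover a brightness that is an unknown smooth function of position. We have also assumed a single PSF and a periodic field of view. The combination of confocal and STED scans used by \citet{proksch} would need a separate analysis.

\appendix
\section{Proofs}

Throughout, $p$ is sufficiently small.

\subsection{Proof of Lemma \ref{lem:signal}}

We have $\widehat{h^k}(\xi)=\sum\widehat h(\xi_1)\cdots\widehat h(\xi_k)$, where the sum is over all $\xi_1,\dots,\xi_k\in\Xi$ with $\xi_1+\dots+\xi_k=\xi$. All terms are nonnegative.

In case (G), $\widehat h(\xi)$ is a positive multiple of $e^{-\sigma^2|\xi|^2/2}$, and
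\[
\sum_i|\xi_i|^2=|\xi|^2/k+\sum_i|\xi_i-\xi/k|^2 .
\]
After taking out the factor $e^{-\|\xi\|^2/(2k)}$, we obtain the upper bound by dropping the constraint on the $\xi_i$, because $\sup_z\sum_{\xi'\in\Xi}e^{-\sigma^2|\xi'-z|^2/2}<\infty$. For the lower bound we keep one term in which every coordinate of every $\xi_i$ is within $2\pi$ of the corresponding coordinate of $\xi/k$.

In case (B), the sum is zero if $\|\xi\|>k$, and it is always at most $1$. Let $\|\xi\|\le k$. Triangulate $\mathcal P$ using all its lattice points. Then $\xi/k$ lies in a triangle whose edge vectors generate $\Xi$, so $\xi$ is a sum of $k$ vertices of that triangle. Hence $\widehat{h^k}(\xi)\ge(\min_{\Xi\cap\mathcal P}\widehat h)^k$.

Since $k\le\phi_\xi(k)$, the lower bound on $A_k$ gives \eqref{eq:strong}. The upper bound gives $r^kA_k(\xi)\le2^{-k}\exp(-(\ell-\log(2Cr))\phi_\xi(k))$, and \eqref{eq:weak} follows by summation.\hfill$\Box$

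\subsection{Proof of Theorem \ref{thm:band}}

The first lemma is a quantitative form of the theorems of Lorentz, Saff and Varga, and von Golitschek. We include a proof because we need geometric rates. The standard polynomial inequalities used in it can be found in \citet{borwein}.

\begin{lem}\label{lem:poly}
Let $\theta<1$, and let $\Pi(\vartheta,b)$ be the span of the powers $u^k$ with integers $\vartheta b\le k\le b$. The following holds for large $b$, with constants depending only on $\theta$ and $\vartheta$.
\begin{enumerate}
\item[(i)] If $0<\vartheta<\theta$, some $P\in\Pi(\vartheta,b)$ satisfies $\|P-1\|_U\le e^{-cb}$.
\item[(ii)] If $\theta<\vartheta<1$, every $P\in\Pi(\vartheta,b)$ satisfies $|P(\theta^2)|\le e^{-cb}\|P\|_U$.
\item[(iii)] The coefficients of a polynomial $P$ of degree at most $b$ are bounded by $C^b\|P\|_U$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For $s\ge0$, M\"untz's distance formula gives
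\[
\min_{P\in\Pi(\vartheta,b)}\|u^s(1-P)\|_{L^2[0,1]}=\frac1{\sqrt{2s+1}}\prod_{\vartheta b\le k\le b}\frac k{k+2s+1}.
\]
Take $2s+1=\eta b$ with $\eta>0$ fixed. Since $u^s\ge\theta^{2s}$ on $U$, the minimizer satisfies
\[
\frac1b\log\|1-P\|_{L^2(U)}\le\eta\log\frac1\theta-\int_\vartheta^1\log\Big(1+\frac\eta x\Big)\dd x+o(1).
\]
The main term vanishes at $\eta=0$ and has derivative $\log(\vartheta/\theta)<0$ there, so it is negative for small $\eta$. Nikolskii's inequality $\|1-P\|_U\le Cb\|1-P\|_{L^2(U)}$ finishes the proof.

(ii) The map $\omega(z)=\sqrt{(\vartheta^2-z)/(1-z)}$ sends the complement of $[\vartheta^2,1]$ in the Riemann sphere conformally onto the right half-plane, with $\omega(\infty)=1$ and $\omega(0)=\vartheta$. Hence
\[
P\cdot\Big(\frac{1-\omega}{1+\omega}\Big)^{\lfloor b\rfloor}\Big(\frac{\vartheta+\omega}{\vartheta-\omega}\Big)^{\lceil\vartheta b\rceil}
\]
is holomorphic on this complement, and its modulus on the boundary is $|P|\le\|P\|_U$. As $\omega_0=\omega(\theta^2)\in(0,\vartheta)$, the maximum principle yields
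\[
|P(\theta^2)|\le\|P\|_U\exp\big(-2b\,[\vartheta\artanh(\omega_0/\vartheta)-\artanh\omega_0]\big).
\]
The bracket is positive because $\artanh$ is strictly convex on $[0,1)$ and vanishes at $0$.

(iii) Bernstein's growth inequality gives $|P|\le C^b\|P\|_U$ on the unit circle. Now apply Cauchy's estimate.
\end{proof}

\begin{lem}\label{lem:weights}
Let $W=\{k_1,\dots,k_2\}$ be a set of consecutive positive integers and put $C_W=(16k_2)^{2k_2}$.
\begin{enumerate}
\item[(i)] If $|W|=m$, then $\|\ba\|_1\le C_W\max_{k\in W}|\gamma_\ba(k)|$ for all $\ba\in\R^m$.
\item[(ii)] If $|W|\le m-1$ and $k_1\ge2$, then for any reals $(\gamma_k)_{k\in W}$ there is $\ba\in\R^m$ with $\gamma_\ba(k)=\gamma_k$ on $W$, $\gamma_\ba(1)=0$ and $\|\ba\|_1\le C_W\max_k|\gamma_k|$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $s=|W|$. Consider weights $a_1,\dots,a_s$ on nodes $z_1,\dots,z_s\in[\eta,1]$ with mutual distances at least $\eta$. The $i$-th Lagrange polynomial $\sum_{j<s}l_{ij}z^j$ satisfies $\sum_j|l_{ij}|\le(2/\eta)^{s-1}$. The system $\sum_ia_iz_i^k=\gamma_k$, $k\in W$, has the unique solution $a_i=z_i^{-k_1}\sum_jl_{ij}\gamma_{k_1+j}$. Therefore $\sum_i|a_i|\le(4/\eta)^{k_2}\max_k|\gamma_k|$. Taking $\eta=1/m\ge1/k_2$ proves (i).

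For (ii) use the nodes $z_i=i\lfloor m/(s+1)\rfloor/m$, $i\le s+1$, for which we may take $\eta=1/(2k_2)$. The first $s$ nodes carry weights $\ba'$ with the required values on $W$ and $\|\ba'\|_1\le(8k_2)^{k_2}\max_k|\gamma_k|$. Let $\ba^0$ give weight $z_i^{-k_1}/\prod_{j\ne i}(z_i-z_j)$ to $z_i$, $i\le s+1$. Then $\|\ba^0\|_1\le(8k_2)^{k_2}$, and $\gamma_{\ba^0}(k)$ is the divided difference of order $s$ of $z^{k-k_1}$. It vanishes for $k\in W$. By the mean value theorem for divided differences, $|\gamma_{\ba^0}(1)|\ge\binom{k_1+s-2}{s}\ge1$. Hence $\ba=\ba'-\ba^0\gamma_{\ba'}(1)/\gamma_{\ba^0}(1)$ has all the required properties.
\end{proof}

\paragraph{Known brightness.}
Let $\theta=1$. We claim that, for some $\delta>0$, the minimum of $\phi_\xi$ over $\mathbb N$ is at most $(1-2\delta)K$ in part (i) and at least $(1+\delta)K$ in part (ii). In case (B) this is clear, since $\Omega=K\to\infty$.

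In case (G), let $k_*$ maximize $k(K-k)$ and let $q$ be the maximum. Since $\liminf K>1$, we have $q\ge cK^2$, and hence $K-k_*\ge cK$. In part (i) it follows that $\phi_\xi(k_*)\le k_*+(1-\eps)(K-k_*)\le(1-c\eps)K$. In part (ii) we use that $k+q/k\ge K$ for all $k$. For $k\le2K$ this gives $\phi_\xi(k)\ge K+2\eps q/k\ge(1+c\eps)K$, and for larger $k$ we have $\phi_\xi(k)>2K$. The claim is proved.

For (i), take $a_m=1/\sum_kA_k(\xi)$ and all other weights zero. Then $F_{\xi,\ba}(1)=1$, and \eqref{eq:strong} bounds $\|\ba\|_1$. For (ii), condition \eqref{eq:P} is void, and we take the unit mass at $1$.

\paragraph{The windows.}
From now on let $\theta<1$ and put $v=\|\xi\|/\Omega$. We regard $\phi_\xi$ as a function of a positive real variable. For $z>0$, its sublevel set of length $(1-\theta)z\kappa$ is
\[
J(v,z)=\{\phi_\xi\le\kappa\lambda(v,z)\}=\kappa\,[s_-,s_+]\setminus\{0\},\qquad s_+-s_-=(1-\theta)z,
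\]
where
\begin{align*}
s_-s_+&=\theta v^2,&\lambda(v,z)&=s_-+s_+=\sqrt{(1-\theta)^2z^2+4\theta v^2}&&\text{in case (G)},\\
s_-&=\theta v,&\lambda(v,z)&=s_+=\theta v+(1-\theta)z&&\text{in case (B)}.
\end{align*}
In both cases $\lambda$ is continuous and strictly increasing in each variable, with $\lambda(z,z)=\chi z$. The endpoint ratio $s_-/s_+$ is a strictly increasing function of $v/z$ and equals $\theta$ at $v=z$.

Below, $v$ is bounded and $z\in[1/2,2]$, so the right endpoint of $J(v,z)$ is of order $\kappa$. By \eqref{eq:scales}, the factors $C^b$ and $C_W$ of the two lemmas are then $e^{o(\ell\kappa)}$. By Assumption~\ref{ass}(iii), $\kappa\to\infty$ and $e^{-c\kappa}=o(\Omega^{-3})$ for every $c>0$.

\paragraph{Part (i).}
Let $v\le1-\eps$, $z_1=1-\eps/2$ and $z_2=1-\eps/4$. The endpoint ratio of $J(v,z_1)$ is at most some $\vartheta\in(0,\theta)$ that does not depend on $v$. By Lemma~\ref{lem:poly}(i), there is a polynomial $P=\sum\pi_ku^k$ with $\|P-1\|_U\le e^{-c\kappa}$ whose exponents lie in $J(v,z_1)$ and are at least $2$.

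Let $W$ be the set of integers $k\ge2$ in $J(v,z_2)$. Since $m\ge(1-\theta)\kappa$, we have $|W|\le(1-\theta)z_2\kappa+1\le m-1$. Apply Lemma~\ref{lem:weights}(ii) with $\gamma_k=\pi_k/A_k(\xi)$. By Lemma~\ref{lem:poly}(iii) and \eqref{eq:strong}, the resulting weights satisfy $\gamma_\ba(1)=0$ and
\[
\|\ba\|_1\le\exp\big(\ell\kappa\,[\lambda(v,z_1)+o(1)]\big)\le e^{(1-\eps/3)\ell L}.
\]
The series $F_{\xi,\ba}-P$ contains only orders outside $J(v,z_2)$. Hence \eqref{eq:weak} gives
\[
\|F_{\xi,\ba}-P\|_U\le\exp\big(\ell\kappa\,[\lambda(v,z_1)-\lambda(v,z_2)+o(1)]\big)\le e^{-c\ell\kappa},
\]
uniformly in $v\in[0,1-\eps]$. This proves (i).

\paragraph{Part (ii).}
Let $1+\eps\le v\le C_0$ and $z_3=1+\eps/2$. The endpoint ratio of $J(v,z_3)$ is at least some fixed $\vartheta>\theta$. Let $\Pi$ be the space of polynomials with exponents in $J(v,z_3)$. By Lemma~\ref{lem:poly}(ii), evaluation at $\theta^2$ has norm at most $e^{-c\kappa}$ on $\Pi\subset C(U)$.

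In the pulse-limited case, the theorems of Hahn--Banach and Riesz represent this functional by a signed measure on $U$ of total variation at most $e^{-c\kappa}$. Subtracting it from the unit mass at $\theta^2$ gives a measure $\tau_\xi$ that annihilates $\Pi$. Since $\kappa\lambda(v,z_3)\ge\chi\kappa z_3=z_3K$, this proves \eqref{eq:P} for any $\delta\le\eps/2$.

In the detector-limited case we have $m=(1-\theta)\kappa$, so $J(v,1)$ contains a set $W$ of $m$ consecutive integers. Given $\ba\in\R^m$, let $P\in\Pi$ be the part of the series $F_{\xi,\ba}$ with exponents in $J(v,z_3)$. For $k\in W$, its coefficients are $A_k(\xi)\gamma_\ba(k)$. Lemma~\ref{lem:weights}(i), Lemma~\ref{lem:poly}(iii) and \eqref{eq:strong} therefore give
\[
\|\ba\|_1\le\exp\big(\ell\kappa\,[\lambda(v,1)+o(1)]\big)\,\|P\|_U .
\]
Since $\lambda(v,z_3)-\lambda(v,1)\ge c$ for $v\le C_0$, \eqref{eq:weak} yields $\|F_{\xi,\ba}-P\|_U\le e^{-c\ell\kappa}\|P\|_U$. It follows that
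\[
|F_{\xi,\ba}(\theta^2)|\le2e^{-c\kappa}\|P\|_U\le4e^{-c\kappa}\|F_{\xi,\ba}\|_U\qquad\text{for all }\ba\in\R^m.
\]
The same duality argument, applied to the space $\{F_{\xi,\ba}:\ba\in\R^m\}$, now gives \eqref{eq:D}. Both constructions are unchanged when $\xi$ is replaced by $-\xi$.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}

We first determine the best $L^1$ approximation of a segment, together with a dual function.

\begin{lem}\label{lem:geo}
Fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] There is a real even $\psi\in C_c^\infty(\{\|\xi\|<1\})$ with $\psi(0)=1$ and the following property. Define $g_A$ on $\T$ by $\widehat{g_A}(\xi)=\psi(\xi/\Omega)\widehat{\one_A}(\xi)$. For every segment $R$, large $\Omega$ and $n\ge\Omega$,
\[
\|g_R-\one_R\|_{L^1}\le(1+\eta)\frac{\pi\Per(R)}{2\Omega},\qquad\frac1{n^2}\sum_{\text{pixels }Q}\osc_Q(g_R-\one_R)\le\frac Cn .
\]
\item[(ii)] For every segment $R$ there is $C_0$ such that, for large $\Omega$, some real trigonometric polynomial $w$ with spectrum in $\{\Omega\le\|\xi\|\le C_0\Omega\}$ satisfies
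\[
|w|\le1,\qquad\int_Rw\ge(1-\eta)\frac{\pi\Per(R)}{2\Omega}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\psi_*(s)=\frac{\pi s}2\cot\frac{\pi s}2$ for $|s|\le1$ and $\psi_*(s)=0$ otherwise. The error made in filtering the unit step on $\R$ by $\psi_*$ is the function $e_*$ with Fourier transform $(1-\psi_*(s))/(is)$. It is classical that $\|e_*\|_{L^1}=\pi/2$, see \citet[Section~2]{vaaler}.

To smooth $\psi_*$, fix an even $\psi_0\in C_c^\infty(-1,1)$ that equals $1$ near $0$. The function $(\psi_0-\psi_*)/s$ is odd and Lipschitz, and it vanishes at $0$ and outside $(-1,1)$. It is therefore a limit in $H^1(\R)$ of odd functions $f\in C_c^\infty((-1,1)\setminus\{0\})$. Put $\psi_1=\psi_0-sf$ and let $e_1$ be the corresponding error. Since $\|e\|_{L^1}\le C\|\widehat e\|_{H^1}$, we can make $\|e_1\|_{L^1}$ arbitrarily close to $\pi/2$. Choose a norm $\|\cdot\|'\ge\|\cdot\|$ that is smooth away from $0$ and arbitrarily close to $\|\cdot\|$, and put $\psi(\xi)=\psi_1(\|\xi\|')$.

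Let $G$ be obtained by filtering $\one_R$ with $\psi(\cdot/\Omega)$ on $\R^2$, so that $g_R$ is the periodization of $G$. The convolution kernel is a rescaled Schwartz function of integral one. Hence
\begin{equation}\label{eq:decay}
|G(x)-\one_R(x)|+\Omega^{-1}|\nabla G(x)|\le C\big(1+\Omega\dist(x,\partial R)\big)^{-3}.
\end{equation}
At a smooth boundary point $y$, the magnified segment converges to a half-plane. Thus $(\one_R-G)(y-s\nu(y)/\Omega)\to e_1(s/\|\nu(y)\|')$ for $s\ne0$. We integrate in normal coordinates around compact smooth subarcs of $\partial R$, using \eqref{eq:decay} for dominated convergence. By \eqref{eq:decay} again, the rest of the plane contributes at most $C\eta'/\Omega+O(\Omega^{-2})$ if the omitted arcs have total length $\eta'$. Consequently
\[
\Omega\,\|G-\one_R\|_{L^1(\R^2)}\to\|e_1\|_{L^1}\int_{\partial R}\|\nu\|'\dd s .
\]
This proves the first bound, because periodization does not increase the $L^1$ norm. The second follows from the gradient bound in \eqref{eq:decay} and the fact that $O(n)$ pixels meet $\partial R$.

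(ii) Let $\Gamma$ be a finite union of disjoint compact subarcs of $\partial R$ that avoid the corners. On slightly larger arcs choose a smooth function $b$ with $0<b<\|\nu\|$. Near $\Gamma$ define $\varphi(y-s\nu(y))=s/b(y)$. On these arcs $\nabla\varphi=-\nu/b$, so $\|\nabla\varphi\|>1$. Choose a smooth cut-off $0\le\zeta\le1$ that equals $1$ on $\Gamma$. We take its support so small that $\|\nabla\varphi\|\ge1+c$ on it and that it meets $\partial R$ only in the larger arcs.

Let $S(s)=\sum_{j=1}^{j_0}b_j\sin js$ be a Fej\'er mean of $\operatorname{sgn}\sin s$, so that $|S|\le1$, and put $V(s)=\sum_jb_jj^{-1}\cos js$. Then $V'=-S$, and $V(0)\to\frac4\pi\sum_{j\text{ odd}}j^{-2}=\frac\pi2$ as $j_0\to\infty$. With $X=\zeta\nabla\varphi/|\nabla\varphi|^2$, define
\[
w_0=\zeta\,S(\Omega\varphi)=-\Omega^{-1}X\cdot\nabla[V(\Omega\varphi)].
\]
The divergence theorem gives
\[
\int_Rw_0=\frac{V(0)}\Omega\int_{\partial R}\zeta b\dd s+\frac1\Omega\int_RV(\Omega\varphi)\operatorname{div}X .
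\]
The last term is $O(\Omega^{-2})$ by a second integration by parts, since $V$ has a bounded primitive. By the choice of $\Gamma$, $b$ and $j_0$, we can bring $V(0)\int\zeta b\dd s$ arbitrarily close to $\frac\pi2\Per(R)$.

Put $C_0=2j_0\max_{\operatorname{supp}\zeta}\|\nabla\varphi\|$. If $\|\xi\|<\Omega$ or $\|\xi\|>C_0\Omega$, then on the support of $\zeta$ the phases $\pm j\Omega\varphi(x)-\xi\cdot x$ have gradient of length at least $c(\Omega+|\xi|)$ and higher derivatives of order $\Omega$. Repeated integration by parts gives $|\widehat{w_0}(\xi)|\le C(\Omega+|\xi|)^{-4}$. Deleting all these frequencies changes $w_0$ by $O(\Omega^{-2})$ uniformly. Dividing the result by $1+C\Omega^{-2}$ gives $w$.
\end{proof}

The next lemma replaces a signed density by whole markers without changing finitely many prescribed integrals. Put $Z=\T\times U$.

\begin{lem}\label{lem:round}
Let $\Psi:Z\to\R^D$ be continuously differentiable, and let $\mu$ be a finite signed measure with $\mu(Z)=0$. There are finite sums of unit masses $\mu_0,\mu_1$ on $Z$ such that $\int\Psi\dd(\mu_1-\mu_0)=\int\Psi\dd\mu$ and, for $i=0,1$ and all pixels $Q$,
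\[
\mu_i(Q\times U)\le|\mu|(Q\times U)+Cn^2D^2,\qquad|(\mu_1-\mu_0-\mu)(R\times U)|\le Cn^2D^2 .
\]
\end{lem}

\begin{proof}
We use two known theorems. By \citet{richter}, for a finite positive measure and $k$ integrable functions there is a positive measure with at most $k$ atoms that gives these functions the same integrals. By \citet{stromquist}, for $k$ nonatomic probability measures on $[0,1]$ and $\alpha\in[0,1]$ there is a union of at most $k$ intervals that has measure $\alpha$ under each of them.

Apply the first theorem on each set $Q\times U$ to the positive and negative parts of $\mu$, with the functions $\Psi$, $1$ and $\one_{R\times U}$. This gives at most $2n^2(D+2)$ atoms $z_s$. Assign the integer parts of their weights to $\mu_1$ and $\mu_0$, respectively. For a fixed $z_0\in Z$, the remainder has the form
\[
\sum_s\pm\alpha_s\delta_{z_s}=I\delta_{z_0}+\sum_s\pm\alpha_s(\delta_{z_s}-\delta_{z_0}),\qquad0\le\alpha_s<1 .
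\]
Here $|I|\le2n^2(D+2)$, and $I$ is an integer because $\mu(Z)=0$. We assign $|I|$ unit masses at $z_0$ according to the sign of $I$.

Join $z_0$ to $z_s$ by a smooth path $z:[0,1]\to Z$. Apply the second theorem to the normalized nonzero positive and negative parts of the $D$ coordinates of $(\Psi\circ z)'$. We obtain at most $2D$ intervals $[a_l,b_l]$ with
\[
\alpha_s\big(\Psi(z_s)-\Psi(z_0)\big)=\sum_l\big(\Psi(z(b_l))-\Psi(z(a_l))\big).
\]
So each fractional term can be replaced by at most $2D$ unit masses in each of $\mu_0$ and $\mu_1$. In total we have discarded mass $O(n^2D)$ and added $O(n^2D^2)$ unit masses, which gives both bounds.
\end{proof}

\paragraph{Proof of (a).}
Take $\psi$ from Lemma~\ref{lem:geo}(i) with $\eta=\eps/2$. Its support lies in $\{\|\xi\|\le1-\eps'\}$ for some $\eps'>0$. Let $\|\xi\|\le(1-\eps')\Omega$, and take $\ba=\ba(\xi)$ from Theorem~\ref{thm:band}(i).

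Since $\bar\Lambda$ is bounded, $\E|\widetilde\Lambda_d-\Lambda_d|\le Ct^{-1/2}=C\rho e^{-\ell K}$. Replacing $\widetilde\Lambda_d$ by $\Lambda_d$ in $\widetilde M(\xi)$ thus causes a mean absolute error of at most $C\rho e^{-\delta\ell L}=o(\rho\Omega^{-3})$. By \eqref{eq:response}, the resulting expression equals
\[
\sum_jF_{\xi,\ba}(u_j)e^{-i\xi\cdot y_j}+\sum_j\ \sum_{\xi'\in\xi+n\Xi,\ \xi'\ne\xi}F_{\xi',\ba}(u_j)e^{-i\xi'\cdot y_j}.
\]
There are at most $\rho$ markers, so the first sum is $M(\xi)+o(\rho\Omega^{-3})$.

In the second sum $|\xi'|\ge\pi n$. For all $k$ we have $\ell\phi_{\xi'}(k)\ge\sqrt{2\ell}\,\|\xi'\|$ in case (G) and $\ell\phi_{\xi'}(k)\ge\ell\|\xi'\|$ in case (B). By \eqref{eq:scales} and \eqref{eq:weak}, it follows that $\sum_kA_k(\xi')\le\exp(-c\ell L|\xi'|/\Omega)$, where $\ell L/\Omega\to\infty$. The second sum is therefore at most $C\rho\|\ba\|_1\exp(-c\ell Ln/\Omega)$, which is $o(\rho\Omega^{-3})$ since $n/\Omega\to\infty$.

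There are $O(\Omega^2)$ relevant frequencies. Hence $\mathcal E=\sum_\xi|\psi(\xi/\Omega)|\,|\widetilde M(\xi)-M(\xi)|$ satisfies $\sup_{\mathcal S}\E\,\mathcal E\le\eps_p^2\rho/\Omega$ for some positive $\eps_p\to0$. For every Borel set $A$, \eqref{eq:est} gives $|\widetilde N_A-\sum_jg_A(y_j)|\le\mathcal E$. The bound on the number of markers per pixel gives
\[
\Big|\sum_jg_A(y_j)-N_A\Big|\le B_A^0:=\frac\rho{n^2}\max_\pm\sum_Q\sup_Q(g_A-\one_A)^\pm .
\]
Put $B_A=B^0_A+\eps_p\rho/\Omega$. By Markov's inequality, the simultaneous coverage is at least $1-\eps_p$. Moreover, $\E|\widetilde N_A-N_A|\le B_A$. Finally, $g_R-\one_R$ has integral zero, so its positive and negative parts each carry half of its $L^1$ norm. By Lemma~\ref{lem:geo}(i),
\[
B_R\le\frac\rho2\|g_R-\one_R\|_{L^1}+\frac{C\rho}n+\frac{\eps_p\rho}\Omega\le(1+\eps)\Delta_R .
\]

\paragraph{Proof of (b).}
\emph{Step 1: a signed density.} Put $\eta=\eps/4$. Take $w$ from Lemma~\ref{lem:geo}(ii) with $(1+\eta)\Omega$ in place of $\Omega$. For $\xi$ in its spectrum, take $\tau_\xi$ from Theorem~\ref{thm:band}(ii), and define
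\[
\mu(\mathrm dy,\mathrm du)=(1-\eta)\rho\sum_\xi\widehat w(\xi)e^{i\xi\cdot y}\dd y\ \tau_\xi(\mathrm du).
\]
This measure is real, and it has total mass zero because $\widehat w(0)=0$. The sum has $O(\Omega^2)$ terms, and $|\widehat w|\le1$. Hence, on any set $A\times U$, the measure $\mu$ differs from $(1-\eta)\rho\,w(y)\dd y\otimes\delta_{\theta^2}$ by at most $|A|\,o(\rho/\Omega)$ in total variation. In particular,
\begin{equation}\label{eq:mass}
|\mu|(Q\times U)\le(1-\eta+o(1))\frac\rho{n^2},\qquad\mu(R\times U)\ge2(1-3\eta-o(1))\Delta_R .
\end{equation}
Write $q_x(y,u)=puh(x-y)$. For all $x$ and all $k\ge1$,
\begin{equation}\label{eq:moments}
\frac1k\int q_x^k\dd\mu=(1-\eta)\rho\sum_\xi\widehat w(\xi)e^{i\xi\cdot x}A_k(\xi)\int u^k\dd\tau_\xi .
\end{equation}

\emph{Step 2: whole markers.} We apply Lemma~\ref{lem:round}. In the detector-limited case, the coordinates of $\Psi$ are the functions $\log(1-\frac dmq_x)$ with $1\le d\le m$. In the pulse-limited case they are the functions $q_x^k$ with $1\le k\le2K$. In both cases $x$ runs through the scan points. Then $D=O(Ln^2)=O(n^3)$, so the error term of the lemma is $O(n^8)=\rho^{o(1)}$. This is $o(\rho/n^2)$ and $o(\Delta_R)$.

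Add to both $\mu_0$ and $\mu_1$ the same $\lfloor\eta\rho/(2n^2)\rfloor$ markers with $u=1$ at every scan point. By \eqref{eq:mass}, we obtain two admissible configurations whose counts in $R$ differ by at least $2(1-\eps)\Delta_R$. We take the background to be zero.

\emph{Step 3: the detector-limited case.} Multiply \eqref{eq:moments} by $(d/m)^k$ and sum over $k$. By \eqref{eq:D}, applied to the $d$-th unit vector, the result is zero. Thus $\int\Psi\dd\mu=0$, and the two configurations have the same values $\Lambda_d(x_\bi)$ for all $d$ and $\bi$. Their data have the same law.

\emph{Step 4: the pulse-limited case.} Fix a scan point $x$. For configuration $i\in\{0,1\}$, let $P_i$ be the law of the number of photons after one pulse, and let $s_k^{(i)}=\sum_jq_j(x)^k$. Since $\sum_\bi h(x_\bi)\ge n^2\widehat h(0)$, the common markers ensure that $c_1\le s_1^{(i)}\le\rho p$ for a constant $c_1>0$. Put $T=\lceil\ell K\rceil$ and $r=2T/c_1$. Then $\log r=o(\ell)$ by \eqref{eq:scales}. Define
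\[
\Sigma=\sum_{k\ge1}\frac{(1+r)^k}k\,\big|s^{(1)}_k-s_k^{(0)}\big| .
\]
For $k\le2K$, the differences are given by \eqref{eq:moments}, and we use \eqref{eq:P} and \eqref{eq:weak}. For $k>2K$ we use $s_k^{(i)}\le\rho p^k$. This yields
\begin{equation}\label{eq:Sigma}
\Sigma\le C\rho\,\Omega^2e^{-(1+\delta-o(1))\ell K}+2\rho\,\big((1+r)p\big)^{2K}\le t^{-1/2}e^{-\delta\ell K/2}.
\end{equation}

We convert this into a bound on the likelihood ratio. Let $e_k$ be the elementary symmetric polynomials in the odds $o_j=q_j/(1-q_j)$ of configuration $0$, so that $P_0(k)=P_0(0)e_k$. For $1\le k\le T$,
\[
ke_k=\sum_{|I|=k-1}\ \prod_{j\in I}o_j\sum_{j\notin I}o_j\ge(c_1-Tp)\,e_{k-1}\ge\frac{c_1}2\,e_{k-1}.
\]
Hence $P_0(k-j)\le r^jP_0(k)$ for $0\le j\le k\le T$. For $|z|\le r$, the generating functions $G_i$ of $P_i$ satisfy
\[
\frac{G_1(z)}{G_0(z)}=\exp\Big(-\sum_{k\ge1}\frac{(1-z)^k}k\big(s_k^{(1)}-s_k^{(0)}\big)\Big)=1+\sum_{j\ge0}f_jz^j,\qquad\sum_j|f_j|r^j\le e^\Sigma-1,
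\]
because the weighted norm $\sum_j|f_j|r^j$ is submultiplicative. Comparing coefficients gives
\[
|P_1(k)-P_0(k)|\le\sum_{j\le k}|f_j|\,P_0(k-j)\le2\Sigma\,P_0(k)\qquad\text{for }k\le T.
\]
Each $P_i$ has mass at most $(\rho p)^T/T!\le e^{-4\ell K}$ above $T$. Therefore
\[
\sum_k\Big(\sqrt{P_1(k)}-\sqrt{P_0(k)}\Big)^2\le4\Sigma^2+2e^{-4\ell K}.
\]
The squared Hellinger distance is subadditive over the $n^2t$ independent pulses. By \eqref{eq:Sigma} and $t\le e^{2\ell K}$, its total is at most $6n^2e^{-\delta\ell K}\to0$. So the total variation distance between the laws of all photon numbers tends to zero. The detector clicks are a randomization of the photon numbers, and the same conclusion holds for them.

\paragraph{Proof of (c).}
Let $\P_0,\P_1$ be the two laws from (b), and let $N_0,N_1$ be the two counts. Every estimator satisfies
\[
\E_0|\widetilde N-N_0|+\E_1|\widetilde N-N_1|\ge|N_1-N_0|\int\min\{\mathrm d\P_0,\mathrm d\P_1\}\ge2(1-\eps-o(1))\Delta_R .
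\]
Together with (a), this proves \eqref{eq:main}, as $\eps$ is arbitrary. A confidence interval as in (c) contains both $N_0$ and $N_1$ with $\P_0$-probability at least $1-2\alpha-o(1)$.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:fixed}}

Fix $\xi\ne0$ with $\widehat{\one_R}(\xi)\ne0$. Let $W=\{k_1,\dots,k_2\}$ consist of the first $m$ orders with $A_k(\xi)>0$, and let $P$ be the part of $F_{\xi,\ba}$ with exponents in $W$. For $k\in W$ we have $A_k(\xi)\asymp p^k$. Lemma~\ref{lem:weights}(i) thus gives $\|\ba\|_1\le Cp^{-k_2}\|P\|_U$, and hence $\|F_{\xi,\ba}-P\|_U\le Cp\|P\|_U$. By linear independence of the powers, $\|1-P\|_U\ge c(1+\|P\|_U)$. It follows that $\|1-F_{\xi,\ba}\|_U\ge c$ for all $\ba$.

By the Hahn--Banach theorem, some signed measure $\tau$ of total variation one annihilates every $F_{\xi,\ba}$ and has $\tau(U)\ge c$. For a suitable phase $\omega$, the measure $\mu=\frac\rho2\cos(\xi\cdot y+\omega)\dd y\otimes\tau$ has $\mu(R\times U)\ge c\rho$. It also satisfies $\mu(Z)=0$ and $|\mu|(Q\times U)\le\rho/(2n^2)$.

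Apply Lemma~\ref{lem:round} with the $mn^2$ functions $\log(1-\frac dmq_{x_\bi})$. As in Step~3, their integrals against $\mu$ vanish. The error term of the lemma is $O(n^6)=\rho^{o(1)}$. We obtain two admissible configurations whose data have the same law and whose counts in $R$ differ by at least $c\rho$.\hfill$\Box$

\end{document}
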